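# CONFORMAL SCORE ADAPTATION WITH MANY LABELS: SELECTION FAILURE AND A FOURTH-ROOT MINIMAX LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reweighting a conformal score can shrink its prediction sets or greatly inflate them. We determine the cost of learning from calibration data which score to trust. Take $K$ labels, $M$ fixed scores and $n$ calibration points. Let $\nu=\lfloor\alpha(n+1)\rfloor$, where the miscoverage level $\alpha$ is at most $1/3$ and $\nu$ exceeds an absolute constant. Consider randomized rules that keep the coverage guarantee of split conformal prediction under exchangeability. On i.i.d. data, their minimax relative excess in expected set size, over the best score at the same level, has order

$$\sqrt{\log M}\,\left(\frac{\log(1+K^2/\nu)}{\nu}\right)^{1/4}$$

when this quantity is small, and is bounded away from zero otherwise. No smoothness is assumed. The rate is parametric for a bounded number of labels and slows to a fourth root once $K\ge\sqrt\nu$. In that regime, selecting and thresholding one score has constant worst-case excess, already with two candidates. The minimax lower bound holds for nearly constant, increasing reweightings of one score by one scalar signal. A single nested family attains the upper bound at all these levels, with $\log M$ replaced by $\log(Mn)$.

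## 1 INTRODUCTION

Split conformal prediction gives every fixed score the same coverage guarantee (Vovk et al., 2005), so scores compete on set size. Energy weighting multiplies a score by an input-dependent factor (Akhavan Attar et al., 2026). Anonymous (2026) shows that even an almost constant factor can raise the recalibrated size from below two labels to order $K$. That paper's remedy, pooled cost projection (PCP), allows at most $B$ expected additions to a base set. When base scores are distinct, it also limits the gain to $B$ labels. Can a valid rule recover essentially the whole gain of the best available score, without knowing which score that is?

**Why the usual analysis does not apply.** Existing oracle inequalities assume that size varies smoothly with coverage, or they compare sets at different coverage levels. The harmful weighting above creates a *cliff*: a tiny increase in coverage costs order $K$ labels. Smoothness fails at a cliff, and a slightly different level gives a very different benchmark. We therefore compare with each score's own split conformal rule, on the same sample and at the same level.

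**Pooled cost aggregation.** We keep PCP's coordinate, labels per pooled input. All candidate sets grow together in this coordinate and receive exponential weights according to how many true labels they contain. Growth stops when the weights sum to one. This gives finite-sample coverage, at the price of a small factor in size and a few calibration ranks. We then show that, in expectation, a few ranks also cost only a small factor, even at a cliff.

**Our contributions.** Coverage below is under exchangeability, and size comparisons are for i.i.d. data. Throughout, $\alpha\le1/3$ and $\nu$ is above an absolute constant.

- We show that selection has constant worst-case relative excess when $K\ge\sqrt\nu$, however large the sample is (Theorem 1).
- We determine the minimax relative excess, truncated at one, up to absolute constants in $n,\alpha,K$ and $M$ (Theorem 2).
- We attain the upper bound at all such levels with one nested family, losing at most a factor of order $\sqrt{\log n}$ (Theorem 5).
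- For $K\ge\sqrt\nu$, we deduce that tuning $d$ log-linear weighting signals needs, in the worst case, $\nu$ at least of order $d^2$. Competing with all increasing transforms of one signal has constant worst-case excess at every sample size (Section 4).

## 2 RELATED WORK

**Selection and aggregation.** Yang & Kuchibhotla (2025) give two selectors. One matches the smallest empirical width, with a coverage deficit of order $\sqrt{\log M/n}$. The other is valid, and its oracle inequality assumes Hölder quantile functions and Lipschitz widths. Liang et al. (2026) obtain validity without splitting and prove asymptotic optimality under regularity conditions. Majority voting (Gasparin & Ramdas, 2024) and stable selection (Hegazy et al., 2025) multiply the miscoverage bound. Distribution-free volume guarantees allow a gap between the coverage of the rule and that of its comparator (Gao et al., 2025; Srinivas, 2025). We know of no earlier valid rule whose size ratio to the best score tends to one uniformly over scores and distributions at the same level, or of a matching lower bound.

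**Protected adaptation.** The pooled label-count coordinate comes from Anonymous (2026). So does the strategy of proving a finite-pool size inequality and averaging it by symmetry. That paper's top-score-zero construction suggested our hard instances. Its guarantee concerns labels added to one base, whereas ours concerns total size relative to every score in a library.

**Borrowed tools.** Our weights are those of Littlestone & Warmuth (1994) and McSherry & Talwar (2007). Hegazy et al. (2025) use their stability in conformal selection and charge it to coverage; we charge it to size. Accepting a slightly costlier prediction in return for a faster rate resembles classification with abstention (Bousquet & Zhivotovskiy, 2021). Gaps between selection and aggregation are classical in regression (Juditsky et al., 2008).

The lower bound combines the hypercube method of Assouad (1983) with the Neyman–Pearson argument that identifies the optimal conformal rule for a known law (Hoff, 2023; Tibshirani et al., 2026). The nested construction follows the game-based approach to omniprediction (Okoroafor et al., 2025; Gibbs & Tibshirani, 2025), which goes back to Blackwell (1956).

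## 3 METHOD

### 3.1 Problem setup

There are $N=n+1$ rows $(X_i,Y_i)$ with $Y_i\in[K]$, and row $N$ is the query. Any score randomization is part of $X_i$. A library $S_1,\dots,S_M$ of real-valued scores is fixed in advance, with $K,M\ge2$. Put

$$k=\lceil N(1-\alpha)\rceil,\qquad \nu=N-k,\qquad \kappa=\sqrt{\frac{\log(1+K^2/\nu)}{\nu}}. \tag{1}$$

We assume throughout that $\nu_0\le\nu\le N/3$, for a large absolute constant $\nu_0$. The letters $c$ and $A$ denote positive absolute constants that may change between lines.

For $l\le n$, the split conformal set of $S_m$ at rank $l$ contains the query labels whose score is at most the $l$th smallest calibration score. Let $L_m(l)$ be its expected size.

A *rule* maps the calibration rows, the query input and independent randomness to a set $\widehat C$. It is *valid* if $\mathbb P(Y_N\in\widehat C)\ge k/N$ under every exchangeable law. Its *relative excess* under an i.i.d. law is

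$$\frac{\mathbb E|\widehat C|}{\min_m L_m(k)}-1 .$$

Let $\mathcal R$ be the supremum over libraries, of the infimum over valid rules, of the supremum of this excess over i.i.d. laws.

### 3.2 Why selecting a score is insufficient

A *selection rule* always returns a set of the form $\{y:S_m(X_N,y)\le t\}$. The index $m$ and threshold $t$ may depend in any way on the calibration rows, the query input and independent randomness. This includes every scheme that splits the $n$ rows into selection and calibration folds.

**Theorem 1 (Failure of selection).** *For $K\ge4$, there are two scores such that every valid selection rule has relative excess at least $c\min\{1,K/\sqrt\nu\}$ under some i.i.d. law.*

In the construction, both scores reach a cliff slightly short of the required coverage. Their shortfalls differ by a constant factor but cannot be reliably distinguished. Appendix A.1 gives the proof.

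### 3.3 The minimax law

**Theorem 2 (Cost of adaptation).** *Let $\rho=\sqrt{\kappa\log M}$.*

*(a) If $\rho\le c$, then for every library there is a valid rule such that, under every i.i.d. law,*

$$\mathbb E|\widehat C|\le(1+A\rho)\min_mL_m(k).$$

*(b) For every $R>1$, there are a score $S\ge0$, a scalar signal $e$, and increasing functions $\phi_1,\dots,\phi_M$ with values in $[1,R]$, with the following property. For the library $S_m(x,y)=\phi_m(e(x))S(x,y)$, every valid rule has relative excess at least $c\min\{1,\rho\}$ under some i.i.d. law.*

*Consequently $\min\{1,\mathcal R\}\asymp\min\{1,\rho\}$.*

The rate changes form at $K=\sqrt\nu$:

$$\rho\asymp\begin{cases}\sqrt{K\log M/\nu}, & K\le\sqrt\nu,\\[3pt] \sqrt{\log M}\,\big(\log(2K^2/\nu)/\nu\big)^{1/4}, & K>\sqrt\nu.\end{cases}$$

For example, with two scores, fixed $\alpha$ and $K=n$, the minimax excess has order $(\log n/n)^{1/4}$. The worst-case excess of selection does not tend to zero.

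**Why a fourth root appears.** Near a cliff, a constant share of the expected size can be spent on covering about $1/\kappa$ of the $N$ true labels. For large $K$, this number is at most of order $\sqrt\nu$. Only that many observations need be informative about how to spend these labels. Among $M$ possible allocations, a relative advantage of order $\sqrt{\kappa\log M}$ then goes undetected. Appendices A.2–A.4 make this precise.

### 3.4 Pooled cost aggregation

**Sets of equal cost.** A *candidate* is a pair $(i,y)\in[N]\times[K]$. The *cost* of a function $a:[N]\times[K]\to[0,1]$ is $|a|=N^{-1}\sum_{i,y}a(i,y)$.

Let $H_m(i,y)$ be $1/N$ times the number of candidates whose $S_m$-score is at most $S_m(X_i,y)$. Define $H_m^-(i,y)$ in the same way with strict inequality. For $s\in[0,K]$, set

$$a_m^s=\operatorname{clip}\!\left(\frac{s-H_m^-}{H_m-H_m^-},\,0,\,1\right). \tag{2}$$

This is a sublevel set of $S_m$ whose last tie block is included fractionally.

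Fix $\eta>0$ such that $r=1+\lceil\log(2M)/\eta\rceil$ is less than $\nu$, and put $\theta=r/\nu$. Each score also gets a padded family, which first spends a little on all labels:

$$a_{M+m}^s=\begin{cases}s/K,&s\le\theta K,\\ \theta+(1-\theta)\,a_m^{(s-\theta K)/(1-\theta)},&s>\theta K.\end{cases}$$

Each of the $2M$ families increases continuously from $0$ to $1$ and satisfies $|a_j^s|=s$.

**Growth and stopping.** For a labeling $\mathbf y\in[K]^N$ of the pool, define

$$n_j(s;\mathbf y)=\sum_{i}a_j^s(i,y_i),\qquad w_j(s;\mathbf y)=\frac{e^{\eta(n_j(s;\mathbf y)-k)}}{2M}. \tag{3}$$

The total weight is continuous and nondecreasing in $s$, and runs from $e^{-\eta k}$ to $e^{\eta\nu}$. Let $s(\mathbf y)$ be the first point where it equals one, and put

$$f_i(\mathbf y)=\sum_jw_j(s(\mathbf y);\mathbf y)\,a_j^{s(\mathbf y)}(i,y_i)\in[0,1]. \tag{4}$$

With $V$ uniform on $[0,1]$, the rule returns $\widehat C=\{y:V\le f_N(Y_1,\dots,Y_n,y)\}$. Each query requires sorting $M$ arrays of length $NK$ and solving $K$ monotone scalar equations.

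Let $h_m(l)$ be the cost of the sublevel set of $S_m$ at the $l$th smallest of all $N$ true-label scores.

**Theorem 3 (Pooled oracle inequality).** *The rule (4) is valid. Under every exchangeable law,*

$$\mathbb E|\widehat C|\le e^{2\eta}\,\mathbb E\min_m\min\Big\{h_m(k+r),\ h_m(k)+\frac{rK}{\nu}\Big\}. \tag{5}$$

### 3.5 Returning to the same level

On a single sample, $h_m(k+r)$ can exceed $h_m(k)$ by a factor of order $K$. Averaging over an i.i.d. sample removes this discontinuity.

**Lemma 4 (Cost of extra ranks).** *Suppose the rows are i.i.d., $\kappa\le1/8$, and $r$ is an integer with $1\le r\le1/\kappa$. For every score $S_m$,*

$$\mathbb E\min\Big\{h_m(k+r),\ h_m(k)+\frac{2rK}{\nu}\Big\}\le(1+A\kappa r)\,L_m(k).$$

The total relative cost thus has order $\eta+\kappa\log(2M)/\eta$. Balancing these terms gives Theorem 2(a). Appendix B contains the proofs.

### 3.6 One family for all levels

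The best score can change with the coverage level, and the sets of Section 3.4 need not be nested in $k$. Nesting can be enforced at little cost.

**Theorem 5 (Simultaneous adaptation).** *For every library, there is a randomized rule returning $\widehat C_1\subseteq\dots\subseteq\widehat C_N$, with $\mathbb P(Y_N\in\widehat C_k)\ge k/N$ for every $k$ under exchangeability. Under every i.i.d. law,*

$$\mathbb E|\widehat C_k|\le\Big(1+A\sqrt{\kappa\log(MN)}\Big)\min_mL_m(k)$$

*for every $k$ such that $\nu=N-k$ lies in $[\nu_0,N/3]$ and $\kappa\log(MN)\le c$.*

The rule learns a single ranking of the query labels and thresholds it. Appendix C gives the construction.

## 4 CONSEQUENCES FOR ENERGY WEIGHTING

Adding an input-dependent offset to all logits turns any scalar signal into the model's log-sum-exp energy, and leaves its probabilities unchanged. The signal in Theorem 2(b) can therefore be an energy. For infinite libraries, we define relative excess using the infimum of the split conformal sizes.

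**Corollary 6 (Log-linear weights).** *Fix a score $S\ge0$ and signals $g(x)\in\mathbb R^d$, and consider the library $\{e^{\langle\gamma,g(x)\rangle}S(x,y):\gamma\in\mathbb R^d\}$. If $\kappa d\log(NK)\le c$, some valid rule has relative excess at most $A\sqrt{\kappa d\log(NK)}$ under every i.i.d. law. For some $S$ and $g$, every valid rule has relative excess at least $c\min\{1,\sqrt{\kappa d}\}$ under some i.i.d. law.*

*Proof.* The ordering of the pooled candidates, including ties, is determined by the signs of at most $T=\binom{NK}{2}$ affine functions of $\gamma$. There are at most $\sum_{i\le d}2^i\binom Ti\le(NK)^{2d}$ sign patterns.

The rule (4) uses scores only through these orderings. Run it on the distinct orderings, with $r$ computed from $M=(NK)^{2d}$. This collection is label-free and symmetric in the rows, so the proofs in Appendix B apply to each fixed $\gamma$. The lower bound holds because the hard scores (9) are log-linear. ∎

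For $K\ge\sqrt\nu$, a small worst-case excess $\delta$ thus requires $\nu\ge c\,d^2/\delta^4$. Up to logarithmic factors in $N$ and $K$, this also suffices.

**Corollary 7 (Arbitrary increasing weights).** *For every $R>1$ and all $n,k,K$ as in Section 3.1, there are a score $S$ and a scalar signal $e$ with the following property. Against the library of all $\phi(e(x))S(x,y)$ with $\phi$ increasing and $1\le\phi\le R$, every valid rule has relative excess at least $c$ under some i.i.d. law.*

*Proof.* Apply Theorem 2(b) with $M$ large enough that $\rho\ge1$. ∎

## 5 CONCLUSION

In the range of levels studied here, a valid rule can approach the expected size of the best of $M$ arbitrary scores, uniformly over i.i.d. laws, exactly when $\kappa\log M\to0$. With many labels, doing so requires combining scores, and the excess decays as a fourth root. Nearly constant energy weights already produce the hardest instances, and pooled label counts support an optimal rule.

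## REFERENCES

N. Akhavan Attar, H. Asadollahzadeh, L. Luo, and U. Aickelin. Softmax is not enough (for adaptive conformal classification). In *ICLR*, 2026.

Anonymous. Energy-weighted conformal classification: Efficiency failure modes and cost-bounded adaptation. Submission to ICLR 2027, 2026.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. In *ICML*, 2025.

M. Gasparin and A. Ramdas. Merging uncertainty sets via majority vote. arXiv:2401.09379, 2024.

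I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

M. Hegazy, L. Aolaritei, M. I. Jordan, and A. Dieuleveut. Valid selection among conformal sets. arXiv:2506.20173, 2025.

P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 2023.

A. Juditsky, P. Rigollet, and A. Tsybakov. Learning by mirror averaging. *Annals of Statistics*, 2008.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

R. Liang, W. Zhu, and R. F. Barber. Conformal prediction after data-dependent model selection. *Journal of the American Statistical Association*, 2026.

N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

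V. Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

R. J. Tibshirani, R. F. Barber, and A. Ramdas. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310, 2026.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

Y. Yang and A. K. Kuchibhotla. Selection and aggregation of conformal prediction sets. *Journal of the American Statistical Association*, 2025.

**Guide to the appendices.** Appendix A proves the lower bounds, Appendix B the upper bound, and Appendix C the nested version. Appendix D records the scope.

We repeatedly use the inequality $(z-t)_+\le z^2/(4t)$ for $t>0$, and these consequences of (1):

$$\kappa\ge\frac1\nu;\qquad \frac K{2\nu}\le\kappa\le\frac K\nu\ \text{ if }K^2\le\nu;\qquad \kappa^2\nu\ge\log2\ \text{ if }K^2>\nu. \tag{6}$$

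Also, when row $i$ serves as the query, split conformal prediction at rank $k$ covers it exactly when fewer than $k$ rows have a strictly smaller true-label score.

## A PROOFS OF THE TWO LOWER BOUNDS

### A.1 Proof of Theorem 1

Put $\delta=\sqrt\nu/N$ and $p=\nu/N+4\delta$. For large $\nu_0$, we have $p+\delta\le1/2$. Let $X$ be uniform on $[0,1]$ and independent of $Y$.

Index two laws and two scores by $m\in\{2,3\}$. Under $P_m$, label $m$ has mass $p+\delta$, label $5-m$ has mass $p$, and label 1 has the rest. Define $S_m(x,y)=0$ for $y\in\{1,m\}$ and $S_m(x,y)=1+x$ otherwise.

**The matching score.** Under $P_m$, the split conformal set of $S_m$ is either $\{1,m\}$ or $[K]$. If it is $[K]$ with probability $b_*$, its coverage is $1-p+pb_*$. Let $W\sim\mathrm{Bin}(N,p)$ count the rows with positive score. By symmetry, the coverage also equals $\mathbb E[N-W+(W-\nu)_+]/N$. Since $Np=\nu+4\sqrt\nu$,

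$$b_*=\frac{4\sqrt\nu+\mathbb E(\nu-W)_+}{Np}\le\frac{4+1/16}{\sqrt\nu}.$$

Thus $L_m(k)\le2+(K-2)(4+1/16)/\sqrt\nu$.

**An arbitrary selector.** Draw $m$ uniformly. A selection rule returns $\varnothing$, $\{1,2\}$, $\{1,3\}$ or $[K]$. Let $b_0$, $b_1$ and $b$ be the probabilities of $\varnothing$, the matching pair $\{1,m\}$, and $[K]$.

The divergence between the two calibration laws is $n\delta\log(1+\delta/p)\le1$. Pinsker's inequality gives $b_1\le(1+2^{-1/2})/2<7/8$. Given $m$, the output is independent of the query label, so validity requires

$$b_0+(1-b_0-b)(p+\delta)-b_1\delta\le\nu/N.$$

Rearranging and using $p+\delta\le1/2$ gives $b\ge b_0+(4+1/8)/(\sqrt\nu+5)$. As $K\ge4$, the mean size satisfies

$$2-2b_0+(K-2)b\ \ge\ 2+(K-2)\frac{4+1/8}{\sqrt\nu+5}.$$

For large $\nu_0$, this exceeds the bound on $L_m(k)$ by at least $(K-2)/(20\sqrt\nu)$. Dividing by that bound proves the theorem for one of the two laws. ∎

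### A.2 Placing the cliff

In A.2 and A.3, let $d\ge1$ be an integer with $2^d\le M$ and $\kappa d\le c_0$, where $c_0$ is a sufficiently small absolute constant. Put $\ell=\lfloor1/(8\kappa)\rfloor$. Then $\ell\ge\max\{40,1/(16\kappa)\}$ and $\ell\le\nu/8$.

**Lemma 8.** *There is $q$ with $7\nu/8\le Nq\le9\nu/8$ such that $W\sim\mathrm{Bin}(N,q)$ and $\Delta=(W-\nu)_+$ satisfy*

$$\ell\,\mathbb P(\ell\le\Delta\le2\ell)\ge c\Big(\frac\nu K+\mathbb E\Delta\Big),\qquad \mathbb E(\nu-W)_+\le A\kappa\nu. \tag{7}$$

*Proof.* Write $b(i)=\mathbb P(W=i)$. For $0<i<N$, we have $\binom Ni\ge e^{N\mathsf H(i/N)}/\sqrt{8i(1-i/N)}$, where $\mathsf H$ is binary entropy in nats (Cover & Thomas, 2006, Lemma 17.5.1). Bounding relative entropy by the $\chi^2$ divergence gives

$$b(i)\ge\frac1{\sqrt{8i}}\exp\Big(-\frac{(i-Nq)^2}{Nq(1-q)}\Big). \tag{8}$$

*Case $K^2\le\nu$.* Take $Nq=\nu+\ell$. By (6), $\ell\ge\nu/(16K)\ge\sqrt\nu/16$. Summing (8) over $Nq\le i\le Nq+\sqrt\nu/16$ gives $\mathbb P(\ell\le\Delta\le2\ell)\ge c$. Moreover,

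$$\mathbb E\Delta\le\ell+\sqrt{Nq}\le A\ell,\qquad \mathbb E(\nu-W)_+\le Nq/(4\ell)\le A\kappa\nu.$$

These bounds imply (7).

*Case $K^2>\nu$.* Take $Nq=(1-\kappa/8)\nu$. Then $\mathbb E(\nu-W)_+\le\kappa\nu/8+\sqrt\nu\le A\kappa\nu$ by (6). Consider

$$\frac{b(i+1)}{b(i)}=\frac{Nq}{i+1}\cdot\frac{N-i}{N-Nq}.$$

For $i\ge\nu$, this is at most $1-\kappa/8$, so $\mathbb E\Delta\le64\,b(\nu)/\kappa^2$.

For $\nu\le i<\nu+2\ell$, (6) gives $i+1-Nq\le\kappa\nu/8+1/(4\kappa)\le\kappa\nu/2$. The ratio is then at least $1-\kappa$. Hence $b(i)\ge\frac34b(\nu)$ on $[\nu,\nu+2\ell]$, and

$$\ell\,\mathbb P(\ell\le\Delta\le2\ell)\ge c\,b(\nu)/\kappa^2.$$

Finally, put $u=\kappa^2\nu=\log(1+K^2/\nu)$. Since $Nq(1-q)\ge\nu/2$, (8) yields

$$\frac{b(\nu)}{\kappa^2}\ge\sqrt{\frac\nu8}\,\frac{e^{-u/32}}u\ge c\sqrt\nu\,e^{-u/2}\ge\frac{c\,\nu}K.\qquad∎$$

### A.3 A hard family of weights

**Construction.** Let $\omega=8\ell/\nu\le1$ and $\varepsilon^2=d/(1000\ell)$. Then $\varepsilon\asymp\sqrt{\kappa d}$, and $\varepsilon\le1/2$ for small $c_0$.

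Divide $[0,\omega)$ into $2d$ equal intervals, arranged in $d$ pairs. On $[0,1)$, let $g_t$ equal $+1$ and $-1$ on the two intervals of pair $t$, and zero elsewhere. For $\sigma\in\{\pm1\}^d$, put $\psi_\sigma=1+\varepsilon\langle\sigma,g\rangle$. Call $x$ *dense* if $\psi_\sigma(x)=1+\varepsilon$.

Take $q$ from Lemma 8, so that $q\le3/8$. Under $P_\sigma$, a row is of one of two kinds:

- With probability $1-q$ it is *easy*: $Y=1$ and $X$ is uniform on $[0,1)$.
- With probability $q$ it is *hard*: $X$ has density $\psi_\sigma$, and $Y$ is independently uniform on $\{2,\dots,K\}$.

The number $W$ of hard rows is $\mathrm{Bin}(N,q)$ for every $\sigma$. For $\zeta>0$, define

$$S_\sigma(x,y)=\exp\{\zeta(x+1-\langle\sigma,g(x)\rangle)\}\,\mathbf 1\{y\ne1\}. \tag{9}$$

These scores have the form required in Theorem 2(b). Let $\iota(x)\in\{0,\dots,2d\}$ number the intervals from left to right, with $[\omega,1)$ last. Take $e(x)=x$ and

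$$S(x,y)=e^{-2\zeta\iota(x)}\mathbf 1\{y\ne1\},\qquad \phi_\sigma(x)=\exp\{\zeta(x+1-\langle\sigma,g(x)\rangle+2\iota(x))\}.$$

Each $\phi_\sigma$ is increasing, and has values in $[1,R]$ for small $\zeta$. Repeat scores if necessary to obtain $M$ of them.

**Size as a sum of prices.** Define the price $\pi_\sigma(x,y)=1/P_\sigma(Y=y\mid X=x)$. Explicitly,

$$\pi_\sigma(x,1)=1+\frac{q\psi_\sigma(x)}{1-q},\qquad \pi_\sigma(x,y)=(K-1)\Big(1+\frac{1-q}{q\psi_\sigma(x)}\Big)\quad(y\ne1).$$

Easy rows have price below 2, and hard rows have price in $(2,2K/q]$. Dense hard rows share one price. Every other hard row is more expensive by at least $G=\varepsilon KN/(6\nu)$.

Fix a valid rule. Given the $N$ rows, let $v_i$ be the probability that it covers row $i$ when the other rows are supplied in random order. The $v_i$ do not depend on $\sigma$. A uniform permutation of a fixed list is exchangeable, so validity forces $\sum_iv_i\ge k$ for every list.

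Write $\pi_i=\pi_\sigma(X_i,Y_i)$. Integrating over the query label and then using symmetry gives

$$\mathbb E_\sigma|\widehat C|=\mathbb E_\sigma\big[\pi_N\mathbf 1\{Y_N\in\widehat C\}\big]=\frac1N\,\mathbb E_\sigma\sum_iv_i\pi_i. \tag{10}$$

Let $\lambda$ be the $k$th smallest price, and let $\Pi$ be the sum of the $k$ smallest prices. Since $\Pi=k\lambda-\sum_i(\lambda-\pi_i)_+$ and $0\le v_i\le1$,

$$\sum_iv_i\pi_i\ge k\lambda+\sum_iv_i(\pi_i-\lambda)\ge\Pi+\sum_iv_i(\pi_i-\lambda)_+. \tag{11}$$

**The matching score.** The split conformal rule for $S_\sigma$ always includes label 1. Almost surely, it covers all easy rows and exactly $\Delta$ hard rows, which are the cheapest ones. These are $k$ cheapest rows together with $(\nu-W)_+$ further easy rows. By (10) and (7), its expected size $L_\sigma$ under $P_\sigma$ satisfies

$$L_\sigma\le\frac{\mathbb E_\sigma\Pi}N+A\kappa,\qquad L_\sigma\le\bar L:=1+\frac{3K}\nu\,\mathbb E\Delta. \tag{12}$$

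**Every rule covers expensive rows.** Draw $\sigma$ uniformly and condition on $W=w\in[\nu+\ell,\nu+2\ell]$. Then $8\ell\le w\omega\le10\ell$. The $v_i$ of the hard rows sum to at least $k-(N-w)\ge\ell$. Scale them down to values $\tilde v_i$ with sum $\ell$, and put

$$U=\sum_{i\text{ hard}}\tilde v_i\,\mathbf 1\{X_i\text{ is not dense}\}\le\ell .$$

For a pair of intervals, let $D$ be the difference between their hard-row counts. Given all rows, the posterior odds of the pair's sign are $((1+\varepsilon)/(1-\varepsilon))^{D}$. Call the pair *revealing* if $|D|>1/\varepsilon$. Otherwise the odds lie in $[1/9,9]$. Every hard row outside the revealing pairs is therefore non-dense with posterior probability at least $1/10$.

Now condition on $\sigma$ and on one hard row lying in a given pair. The other hard rows contribute a difference $D'$ with $\mathbb ED'^2\le\mu+\varepsilon^2\mu^2$, where $\mu=w\omega/d$ and $\varepsilon^2\mu\le1/100$. The pair can be revealing only if $|D'|>1/(2\varepsilon)$. By Markov's inequality, this has probability at most

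$$4(\varepsilon^2\mu+\varepsilon^4\mu^2)\le1/20.$$

So revealing pairs contain at most $w\omega/20\le\ell/2$ hard rows on average. As $\tilde v_i\le1$, it follows that $\mathbb E[U\mid W=w]\ge\ell/20$.

Let $E$ be the event that there are at least $2\ell$ dense hard rows. Their number is binomial with mean at least $4\ell$. Chebyshev's inequality gives $\mathbb P(E^c\mid W=w)\le1/\ell\le1/40$. Hence

$$\mathbb E[U\mathbf 1_E\mid W=w]\ge\ell/40.$$

On $E$, the value $\lambda$ is the dense hard price, so the last sum in (11) is at least $GU$.

**Conclusion.** That sum is nonnegative on every sample. Combining (10)–(12) with (7),

$$2^{-d}\sum_\sigma\big(\mathbb E_\sigma|\widehat C|-L_\sigma\big)\ge\frac{G\ell}{40N}\,\mathbb P(\ell\le\Delta\le2\ell)-A\kappa\ge c\,\varepsilon\bar L-A\kappa .$$

Here $\bar L\ge1$ and $\kappa\le\sqrt{c_0}\sqrt{\kappa d}$, so the last term is absorbed when $c_0$ is small. Since $L_\sigma\le\bar L$, some $P_\sigma$ gives relative excess at least $c\sqrt{\kappa d}$.

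### A.4 Completing the proof of Theorem 2(b)

If $\kappa\le c_0$, apply A.3 with $d=\min\{\lfloor\log_2M\rfloor,\lfloor c_0/\kappa\rfloor\}$. Then $\kappa d\ge c\min\{1,\rho^2\}$.

If $\kappa>c_0$, regard $\kappa$ as a function of $K$, and let $K'$ be the largest integer with $\kappa(K')\le c_0$. For large $\nu_0$ we have $K'\ge2$, because $\kappa(2)\le2/\nu$. Also $\kappa(K'+1)\le\frac32\kappa(K')$, so $\kappa(K')\ge2c_0/3$.

Apply A.3 with $K'$ labels and $d=1$. Give the remaining labels probability zero and base score $2R$, so that no split conformal set contains them. Deleting these labels from a valid rule keeps it valid on $[K']$ and does not increase its size. The excess is therefore at least $c$. ∎

## B PROOF OF THE UPPER BOUND

### B.1 Proof of Theorem 3

The construction is equivariant under permutations of the rows. Let $\mathbf y^{i\to y}$ denote $\mathbf y$ with its $i$th entry replaced by $y$. Under exchangeability,

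$$\mathbb P(Y_N\in\widehat C)=\mathbb E\,\frac1N\sum_if_i(\mathbf Y),\qquad \mathbb E|\widehat C|=\mathbb E\,\frac1N\sum_{i,y}f_i(\mathbf Y^{i\to y}).$$

We bound both sums for fixed inputs and a fixed labeling $\mathbf y$.

**Coverage.** At $s(\mathbf y)$, the weights form a probability vector. By (3) and the nonnegativity of relative entropy,

$$\sum_if_i(\mathbf y)=\sum_jw_jn_j=k+\frac1\eta\sum_jw_j\log(2Mw_j)\ge k.$$

**Size.** Let $s^+$ be the first point where $\sum_jw_j(s;\mathbf y)=e^\eta$. Changing one label changes each $n_j$ by at most one, and each weight by a factor of at most $e^\eta$. Hence $s(\mathbf y^{i\to y})\le s^+$. Weights and sets are both nondecreasing in $s$, so

$$f_i(\mathbf y^{i\to y})\le e^\eta\sum_jw_j(s^+;\mathbf y)\,a_j^{s^+}(i,y).$$

Summing over candidates and dividing by $N$ gives the bound $e^{2\eta}s^+$.

If $n_j(s;\mathbf y)\ge k+r$ for some $j$, then $w_j(s;\mathbf y)\ge e^\eta$, and so $s^+\le s$. This applies with $j=m$ and $s=h_m(k+r)$. It also applies with $j=M+m$ and $s=\theta K+(1-\theta)h_m(k)$, where $n_j\ge\theta N+(1-\theta)k=k+r$. This proves (5). ∎

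### B.2 Proof of Lemma 4

Drop the index $m$, and let $q_l$ be the $l$th smallest of the $N$ true-label scores. Define

$$p(t)=\mathbb P(S(X,Y)\ge t),\qquad T_p(i)=\mathbb P(\mathrm{Bin}(n,p)\ge i).$$

Given $X_N$, a query label with score $t$ belongs to the rank-$l$ split conformal set with probability $T_{p(t)}(N-l)$. The calibration threshold is at least $q_l$, so for $l\le n$,

$$\mathbb P(t\le q_l\mid X_N)\le T_{p(t)}(N-l). \tag{13}$$

By symmetry, this gives $\mathbb Eh(k)\le L(k)$. Coverage implies $L(k)\ge k/N\ge1/2$.

If $K^2\le\nu$, then $2rK/\nu\le4\kappa r\le8\kappa rL(k)$, and the lemma follows. Assume $K^2>\nu$ and put $\beta=4\kappa\le1/2$. By (6), $\beta^2\nu\ge2$ and $r\le\beta\nu/2$.

**A binomial comparison.** We claim that, for $p\ge(1-\beta)\nu/N$,

$$T_p(\nu-r)\le(1+e^{10}\beta)^r\,T_p(\nu). \tag{14}$$

This is trivial for $p=1$. Otherwise, let $b$ be the $\mathrm{Bin}(n,p)$ mass function. For $1\le i\le(1+\beta)\nu$, using $k\ge\nu$,

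$$\frac{b(i)}{b(i-1)}=\frac{(N-i)p}{i(1-p)}\ge\Big(\frac{1-\beta}{1+\beta}\Big)^2\ge e^{-5\beta}.$$

Note that $\lceil1/\beta\rceil\le2/\beta\le\beta\nu$. For $1\le i\le\nu$, the first $\lceil1/\beta\rceil$ terms of $T_p(i)$ are therefore each at least $e^{-10}b(i-1)$. Thus $T_p(i-1)\le(1+e^{10}\beta)T_p(i)$, and iteration gives (14).

**Separating the extreme scores.** Let $I=\{t:p(t)<(1-\beta)\nu/N\}$. This is an upper ray, and a true-label score falls in it with probability at most $(1-\beta)\nu/N$.

The event $F=\{q_{k+r}\in I\}$ requires more than $\nu-r\ge(1-\beta/2)\nu$ true-label scores in $I$. Bernstein's inequality gives

$$\mathbb P(F)\le e^{-\beta^2\nu/8}\le(1+K^2/\nu)^{-1}.$$

Let $h^*$ be the cost of the candidates whose score is either outside $I$ and at most $q_{k+r}$, or inside $I$ and at most $q_k$. Then $h^*\ge h(k)$ always, and $h^*=h(k+r)$ outside $F$. Hence

$$\min\Big\{h(k+r),\,h(k)+\frac{2rK}\nu\Big\}\le h^*+\frac{2rK}\nu\mathbf 1_F .$$

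By symmetry, (13) and (14),

$$\mathbb Eh^*\le(1+e^{10}\beta)^rL(k)\le(1+A\kappa r)L(k),$$

where the last step uses $\kappa r\le1$. The remaining term has expectation at most

$$\frac{2rK/\nu}{1+K^2/\nu}\le\frac r{\sqrt\nu}\le4\kappa rL(k).\qquad∎$$

### B.3 Proof of Theorem 2(a)

Take $\eta=\sqrt{\kappa\log(2M)}\le\sqrt2\,\rho$. Then $\kappa r\le2\kappa+\eta$. When $\rho$ is small enough, $\kappa\le1/8$ and $\kappa r\le2\eta<1$. By (6), this also gives $r<\nu$. Theorem 3 and Lemma 4 yield

$$\mathbb E|\widehat C|\le e^{2\eta}(1+A\eta)\min_mL_m(k)\le(1+A\rho)\min_mL_m(k).\qquad∎$$

## C NESTED AGGREGATION: ALGORITHM AND PROOF

### C.1 Benchmarks and trimming

A *benchmark* $j$ consists of a score index $m$ and parameters

$$s\in\{Ke^{-l/N}:l=0,\dots,\lceil N\log(2K)\rceil\},\qquad \theta\in\{0,\tfrac1N,\dots,1\},\qquad \eta_j\in\{1,\tfrac12,\dots,\tfrac1N\}.$$

Its fractional set is $a_j=\theta+(1-\theta)a_m^s$, and its *capacity* is $s_j=e^{2\eta_j}|a_j|$. Let $J$ be the number of benchmarks, and put $\Lambda=\log J+3\sum_{t=1}^N1/t$.

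The algorithm reveals rows one at a time and ranks the candidates of the remaining rows. A benchmark may be unusually costly on those rows, so we trim it. For $Q\subseteq[N]$, obtain $a_{j,Q}$ by restricting $a_j$ to $Q\times[K]$ and zeroing as few rows as possible so that

$$\sum_za_{j,Q}(z)\le e^{\eta_j}|a_j|\,|Q|. \tag{15}$$

**Lemma 9.** *If $Q$ is a uniformly random subset of a fixed size, the expected number of zeroed rows is at most $3/\eta_j$.*

*Proof.* Write $\eta=\eta_j$ and $q=|Q|/N$. Order the rows so that their loads $u_i=\sum_ya_j(i,y)$ are nonincreasing, and set $u_{N+1}=0$. Put

$$Q_l=|Q\cap[l]|,\qquad Z=\max_{0\le l\le N}(Q_l-e^\eta ql).$$

After deleting the first $\lceil Z\rceil$ rows of $Q$, at most $e^\eta ql$ rows remain in each $[l]$. By summation by parts, the remaining load is at most $\sum_le^\eta ql(u_l-u_{l+1})=e^\eta|a_j||Q|$. It suffices to show that $\mathbb EZ\le2/\eta$.

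First suppose that rows enter $Q$ independently with probability $q$. Then $\exp\{\eta(Q_l-e^\eta ql)\}$ is a supermartingale, because $e^\eta-1\le\eta e^\eta$. The maximal inequality gives $\mathbb P(Z\ge t)\le e^{-\eta t}$.

A binomial variable with integer mean has that mean as a median (Kaas & Buhrman, 1980). With probability at least $1/2$, the independent sample thus has at least $qN$ elements, and we can draw a uniform $qN$-subset from it. Since $Z$ increases with $Q$, the fixed-size model satisfies $\mathbb P(Z\ge t)\le2e^{-\eta t}$. Integrating completes the proof. ∎

### C.2 One ranking for all benchmarks

A ranking of $Q\times[K]$ gives each candidate the *position*

$$\mathrm{pos}(z)=\frac{\mathrm{rank}(z)-V}{|Q|}\in[0,K],$$

where $V$ is independent and uniform on $[0,1]$. For $s\ge0$, the expected number of candidates with position at most $s$ is $\min\{s,K\}|Q|$.

**Lemma 10.** *For any weights $w_j\ge0$, there is a distribution over rankings such that, for every $z\in Q\times[K]$,*

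$$\sum_jw_j\exp\big\{\eta_j\big(a_{j,Q}(z)-\mathbb P(\mathrm{pos}(z)\le s_j)\big)\big\}\le\sum_jw_j. \tag{16}$$

*Proof.* By Jensen's inequality and the finite minimax theorem, it suffices to find, for each distribution $p$ on candidates, one ranking such that

$$\sum_zp(z)\,\mathbb E_V\exp\{\eta_j(a_{j,Q}(z)-\mathbf 1\{\mathrm{pos}(z)\le s_j\})\}\le1\quad\text{for all }j.$$

Rank the candidates by decreasing $p$. Fix $j$, and write $a=a_{j,Q}$, $\eta=\eta_j$ and $f(z)=\mathbb P_V(\mathrm{pos}(z)\le s_j)$. If $s_j\ge K$, then $f\equiv1$ and the claim is clear.

Otherwise, (15) gives $\sum f\ge e^\eta\sum a$. There is also $\lambda\ge0$ with $p\ge\lambda$ where $f>0$, and $p\le\lambda$ where $f<1$. By convexity in $a$, the expectation at $z$ is at most

$$1+(1-e^{-\eta})\big[e^\eta a(1-f)-(1-a)f\big].$$

The $p$-weighted sum of the bracket is at most

$$\lambda\sum_z\big[e^\eta a(1-f)-(1-a)f\big]\le\lambda\sum_z(e^\eta a-f)\le0.\qquad∎$$

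### C.3 Proof of Theorem 5

**Algorithm.**

1. Reindex the $N$ pooled rows uniformly at random. Independently draw a uniformly random processing order. Set every $w_j=1$.
2. Let $Q$ be the set of unprocessed rows. Choose a distribution from Lemma 10 using only $Q$, the benchmarks and the current weights.
3. If the next row is a calibration row, let $z$ be its true-label candidate. Multiply each $w_j$ by its exponential factor in (16), and return to step 2.
4. If the next row is the query, sample the positions. For each $k$, let $\widehat C_k$ contain the query labels with position at most

$$\tau_k=\min\Big(\{K\}\cup\Big\{s_j:\sum_{i\text{ calibration}}a_j(i,Y_i)\ge k+\Lambda/\eta_j\Big\}\Big).$$

The thresholds are nondecreasing in $k$, so the sets are nested.

**Two conditional bounds.** Condition on the reindexed labeled pool. By exchangeability, the query's index is uniform and independent of the processing order. For the analysis, continue the updates through all $N$ rows. The query's step is then uniform and independent of this complete run.

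At each step, the next row is uniform in $Q$ given the past. Therefore, for each fixed $s\ge0$,

$$\mathbb E\,\#\{\text{query labels with position}\le s\}\le s. \tag{17}$$

By (16), no weight ever exceeds $J$. If $Q_t$ and $z_t$ are the remaining set and the revealed candidate at step $t$, this gives

$$\sum_t\big[a_{j,Q_t}(z_t)-\mathbb P_t(\mathrm{pos}(z_t)\le s_j)\big]\le\frac{\log J}{\eta_j},$$

where $\mathbb P_t$ refers to the positions at step $t$. Lemma 9 gives $\mathbb E[a_j(z_t)-a_{j,Q_t}(z_t)]\le3/(\eta_j|Q_t|)$. Combining these bounds,

$$N\,\mathbb P(\text{true query label has position}\le s_j)\ge\sum_{i=1}^Na_j(i,Y_i)-\frac\Lambda{\eta_j}. \tag{18}$$

**Coverage.** Define $\bar\tau_k$ like $\tau_k$, but sum over all $N$ rows. It is fixed by the conditioning, and $\bar\tau_k\le\tau_k\le\bar\tau_{k+1}$. If $\bar\tau_k=K$, the set contains every label. Otherwise, apply (18) to the benchmark attaining $\bar\tau_k$. In both cases, coverage is at least $k/N$.

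**Size.** By (17), $\mathbb E|\widehat C_k|\le\mathbb E\bar\tau_{k+1}$. Under the theorem's hypothesis, $\kappa\le1/8$. Thus $K^2\le\nu e^\nu$, which gives $\Lambda\le A\log(MN)$.

Choose $\eta=1/\lceil(\kappa\Lambda)^{-1/2}\rceil$, which lies on the grid by (6), and put $r=1+\lceil\Lambda/\eta\rceil$. Then $\eta+\kappa r\le A\sqrt{\kappa\Lambda}<1$, and so $r<\nu$.

For each $m$, consider two benchmarks with this $\eta$:

- Take $\theta=0$, and round $s=h_m(k+r)$ up to the grid.
- Round $\theta=r/\nu$ and $s=h_m(k)$ up to their grids.

Both values of $s$ lie in $[1/2,K]$, so rounding multiplies them by at most $e^{1/N}\le e^\eta$. The rounded $\theta$ is at most $2r/\nu$. Each benchmark has $\sum_ia_j(i,Y_i)\ge k+r\ge k+1+\Lambda/\eta$. Hence

$$\bar\tau_{k+1}\le e^{3\eta}\min\Big\{h_m(k+r),\ h_m(k)+\frac{2rK}\nu\Big\}.$$

Lemma 4 completes the proof. ∎

## D SCOPE OF THE GUARANTEES

**What is controlled.** Coverage and size are averaged over the calibration rows, the query and the rule's randomness. The results bound total size. They do not bound the number of labels added to a particular base set, which is the quantity PCP controls.

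**Distributional assumptions.** Coverage and Theorem 3 need only exchangeability. The same-level upper bounds use i.i.d. rows. Theorem 2(b) concerns rules that are valid under every exchangeable law, a class that includes split and full conformal prediction.

**What is not determined.** When $\rho$ is not small, we show only that the minimax excess is bounded away from zero. For nested families, the bounds match up to constants when $M\ge N$; for smaller $M$, we do not know whether the extra logarithm is needed. The constants are large and unoptimized, and we make no empirical claims.
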